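\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Reg}{\operatorname{Reg}_T}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
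\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bom}{\boldsymbol{\omega}}

\title{Non-Stationary Bandit Convex Optimization:\\ An Elementary Proof of the Two-Point Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the dynamic regret theorem of \citet{he2025} for parameter-free bandit mirror descent with two-point feedback. We keep their algorithm, parameters and assumptions, and obtain their bound with the explicit constant $32$. The original proof imports a second-moment estimate that rests on a weighted Poincar\'e inequality for the $\ell_1$-sphere. We derive this estimate from sign symmetry and the same integration by parts that gives the mean of the gradient estimator, which also lowers its constant from about $70$ to $4$. The rest is one mirror descent calculation covering both layers of the algorithm. The optimal Euclidean rate $\cO(\sqrt{dT(1+\cP_{T,2})})$, for horizon $T$ and path variation $\cP_{T,2}$, follows by substitution, as do the rates for the cross-polytope and the simplex.
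\end{abstract}

\section{Introduction}
We revisit Bandit Convex Optimization (BCO) with two-point feedback and a moving comparator. In round $t$, a learner picks $\bx^{t,+}$ and $\bx^{t,-}$ in a compact convex set $\cX\subseteq\mathbb{R}^d$, and sees only the values of a convex loss $f_t$ at these points. Its expected \emph{dynamic regret} \citep{zinkevich2003} against $\bu^1,\dots,\bu^T\in\cX$ is
\[
\Reg\triangleq\mE\left[\sum_{t=1}^T\left(\frac{f_t(\bx^{t,+})+f_t(\bx^{t,-})}{2}-f_t(\bu^t)\right)\right].
\]
One wants to bound it in terms of the path variation $\cP_{T,p}\triangleq\sum_{t=1}^{T-1}\|\bu^{t+1}-\bu^t\|_p$, which the learner is not told.

With full information, \citet{zhang2018} reached the optimal rate $\sqrt{T(1+\cP_{T,2})}$ by running exponential weights over a geometric grid of step sizes. \citet{zhao2021} carried this design over to two-point feedback, leaving a factor $\sqrt d$ between their upper and lower bounds. \citet{he2025} closed the gap with Parameter-free Bandit Mirror Descent (\texttt{PBMD}). Their main result, Theorem~3.1, covers $\ell_q$-Lipschitz losses and any regularizer that is strongly convex in an $\ell_p$-norm. Later work gives problem-dependent refinements for smooth losses \citep{yu2026,wang2026}.

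The dependence on $d$ in that theorem comes from the second moment of the gradient estimator. For sampling on the Euclidean sphere, \citet{shamir2017} bounded this moment by concentration of measure. \texttt{PBMD} samples on the $\ell_1$-sphere, and its analysis quotes the bound of \citet{akhavan2022}. They prove it through a weighted Poincar\'e inequality, using a representation of the sphere by Laplace variables, the Efron--Stein inequality and the Poincar\'e inequality of \citet{bobkov1997}. \citet{janz2025} bound all moments, starting from the concentration theorem of \citet{schechtman2000}.

Our proof needs none of these results. It rests on two observations, summarized in Table~\ref{tab:summary}. First, the divergence identity behind the estimator also controls its second moment. Applied to squared reflection differences, it shows that a worst-case second moment $M$ satisfies $dM\le2\sqrt M$, so that $M\le4/d^2$. Second, the weight vector and any one base learner together form a single mirror descent iterate, whose linear regret equals that of the whole ensemble. One telescoping sum therefore suffices. We recover the main theorem in full, together with its three applications. The simplex lower bound of \citet{he2025} is a separate result and is not treated here.

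\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{he2025}, with the results it quotes & This paper\\
\midrule
Second moment & weighted Poincar\'e inequality & divergence identity (Lemma~\ref{lem:sphere})\\
Its constant & $12(1+\sqrt2)^2$ & $4$\\
Smoothing error & $\ell_q$-moments of the $\ell_1$-ball & convexity (Lemma~\ref{lem:round})\\
Ensemble & separate base and meta analyses & one mirror descent (Lemma~\ref{lem:path})\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:summary}
\end{table}

Several devices are borrowed. Integrating a square by parts and closing with Cauchy--Schwarz is the classical proof of Hardy's inequality, and is how \citet{bobkov1997} treat the exponential law. Coordinate reflections are an established tool for variance bounds \citep{klartag2009,barthe2013}. The closest calculation we know is Lemma~3.2 of \citet{mikulincer2026}, which combines these two devices to prove a different Hardy-type inequality. The Parseval step below is the usual proof of the Poincar\'e inequality on the discrete cube \citep{odonnell2014}, and the one-step mirror descent inequality is standard \citep{beck2003}. What we believe to be new is the proof of Lemma~\ref{lem:sphere}, in particular the use of dilation to return from the ball to the sphere at no cost.

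\paragraph{Notation.} Throughout, $d\ge3$, $p,q\in[1,\infty]$, and $p^*$ is conjugate to $p$. We write $\mB_p^d$ for the closed unit $\ell_p$-ball, $\Delta_N$ for the probability simplex in $\mathbb{R}^N$, and $\be_k$ for its $k$th vertex. Signs of vectors are taken coordinatewise. Set
\[
\xi\triangleq d^{\,1+2/\min\{q,2\}-2/p},\qquad \upsilon\triangleq d^{\,1/q-1/\max\{p,q\}},
\]
so that $\|\bx\|_q\le\upsilon\|\bx\|_p$ by H\"older's inequality. The Bregman divergence of $\psi$ is $B_\psi(\bx;\by)\triangleq\psi(\bx)-\psi(\by)-\inner{\nabla\psi(\by)}{\bx-\by}$. For the negative entropy $H(\bx)\triangleq\sum_jx_j\log x_j$ on a simplex, Pinsker's inequality reads $B_H(\bx;\by)\ge\frac12\|\bx-\by\|_1^2$. Comparators are deterministic, while $f_t$ may depend on the rounds before $t$.

\section{Building Block: The Two-Point Estimator}\label{sec:estimator}

\paragraph{Sampling.} Let $\bs$ be uniform on the sphere $\partial\mB_1^d$, and let $\bb$ be uniform in the ball $\mB_1^d$. Every facet of $\mB_1^d$ lies at distance $1/\sqrt d$ from the origin and has outer unit normal $\sign(\bx)/\sqrt d$. Cutting the ball into cones over its facets shows two things: $\bb$ has the law of $\rho\bs$ for a radius $\rho\in[0,1]$ independent of $\bs$, and the ratio of surface area to volume is $d\sqrt d$. The divergence theorem thus gives
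\begin{equation}\label{eq:div}
d\,\mE[\phi(\bs)\sign(s_i)]=\mE[\partial_i\phi(\bb)],\qquad i=1,\dots,d,
\end{equation}
for every Lipschitz $\phi:\mB_1^d\to\mathbb{R}$. Here and below, derivatives of Lipschitz functions exist almost everywhere by Rademacher's theorem.

\begin{lemma}\label{lem:sphere}
If $h:\mB_1^d\to\mathbb{R}$ is $L$-Lipschitz in the $\ell_2$-norm, then
\[
\mE\left[\left(\frac{h(\bs)-h(-\bs)}{2}\right)^2\right]\le\frac{4L^2}{d^2}.
\]
\end{lemma}
\begin{proof}
We may take $L=1$. Let $\sigma_i$ flip the sign of coordinate $i$, and define
\[
D_ih(\bx)\triangleq\frac{h(\bx)-h(\sigma_i\bx)}{2},\qquad Dh\triangleq(D_1h,\dots,D_dh),\qquad M\triangleq\sup_h\,\mE\|Dh(\bs)\|_2^2,
\]
where the supremum runs over all $1$-Lipschitz functions on $\mB_1^d$. It is finite because $|D_ih(\bx)|\le|x_i|$. For each $\rho\in[0,1]$, the dilate $\bx\mapsto h(\rho\bx)$ is again $1$-Lipschitz, so $\mE\|(Dh)(\rho\bs)\|_2^2\le M$. Averaging over the radius gives $\mE\|Dh(\bb)\|_2^2\le M$.

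Apply \eqref{eq:div} to $\phi(\bx)=\sign(x_i)(D_ih(\bx))^2$, which is Lipschitz because $D_ih$ vanishes on $\{x_i=0\}$:
\begin{align*}
d\,\mE\big[(D_ih(\bs))^2\big]
&=\mE\Big[\sign(b_i)\,D_ih(\bb)\,\big(\partial_ih(\bb)+(\partial_ih)(\sigma_i\bb)\big)\Big]\\
&=2\,\mE\big[\sign(b_i)\,D_ih(\bb)\,\partial_ih(\bb)\big].
\end{align*}
The second line holds because $\sigma_i$ preserves both the law of $\bb$ and the product $\sign(b_i)D_ih(\bb)$. Sum over $i$, and use Cauchy--Schwarz with $\|\nabla h\|_2\le1$:
\[
d\,\mE\|Dh(\bs)\|_2^2\le2\,\mE\|Dh(\bb)\|_2\le2\sqrt M.
\]
Taking the supremum over $h$ yields $dM\le2\sqrt M$, that is, $M\le4/d^2$.

Finally, condition on $|s_1|,\dots,|s_d|$. The signs of $\bs$ remain independent and uniform, and we expand $h(\bs)=\sum_{I\subseteq\{1,\dots,d\}}a_I\prod_{i\in I}\sign(s_i)$ in the orthonormal basis of their products. The function $(h(\bs)-h(-\bs))/2$ consists of the terms with $|I|$ odd, and $D_ih(\bs)$ consists of those with $i\in I$. By Parseval's identity,
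\[
\mE\left[\left(\frac{h(\bs)-h(-\bs)}{2}\right)^2\right]
=\mE\sum_{|I|\text{ odd}}a_I^2\le\mE\sum_I|I|\,a_I^2=\mE\|Dh(\bs)\|_2^2\le M.\qedhere
\]
\end{proof}

\paragraph{Exploration.} We now turn to one round of the game, under two standing assumptions.

\begin{assumption}[Bounded Region]\label{ass:region}
The set $\cX$ is compact and convex, and $\cX\subseteq R\mB_p^d$.
\end{assumption}
\begin{assumption}[Lipschitz Losses]\label{ass:lip}
On some convex set $\cU\supseteq\cX$, every $f_t$ is convex and $G$-Lipschitz in the $\ell_q$-norm.
\end{assumption}

Queries are allowed in $\cU$. The main case is $\cU=\cX$; a larger set is needed only for the simplex. Following \citet{flaxman2005}, we leave room for perturbations by shrinking $\cX$ towards a point $\bc\in\cX$. For $\alpha\in(0,1)$, let $\cX_\alpha\triangleq(1-\alpha)\cX+\alpha\bc\subseteq\cX$, and require the smoothing parameter $\mu>0$ to satisfy
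\begin{equation}\label{eq:feasible}
\cX_\alpha+\mu\mB_1^d\subseteq\cU.
\end{equation}
For a loss $f$ and a point $\by\in\cX_\alpha$, the estimator of \citet{akhavan2022} is
\begin{equation}\label{eq:estimator}
\bg\triangleq\frac{d}{2\mu}\big(f(\bx^+)-f(\bx^-)\big)\sign(\bs),\qquad\bx^\pm\triangleq\by\pm\mu\bs.
\end{equation}

\begin{lemma}\label{lem:round}
Suppose that $f$ satisfies Assumption~\ref{ass:lip} and that \eqref{eq:feasible} holds. For all $\by,\bv\in\cX_\alpha$,
\[
\mE\|\bg\|_{p^*}^2\le4G^2\xi
\qquad\text{and}\qquad
\mE\left[\frac{f(\bx^+)+f(\bx^-)}{2}\right]-f(\bv)\le\mE\inner{\bg}{\by-\bv}+2G\mu.
\]
\end{lemma}
\begin{proof}
The function $h(\bx)\triangleq f(\by+\mu\bx)/\mu$ is $\ell_2$-Lipschitz on $\mB_1^d$ with $L=Gd^{1/\min\{q,2\}-1/2}$, and $\bg=\frac d2(h(\bs)-h(-\bs))\sign(\bs)$. Since $\|\sign(\bs)\|_{p^*}^2=d^{2-2/p}$, Lemma~\ref{lem:sphere} gives $\mE\|\bg\|_{p^*}^2\le4L^2d^{2-2/p}=4G^2\xi$.

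By the symmetry of $\bs$ and \eqref{eq:div}, we have $\mE\bg=d\,\mE[h(\bs)\sign(\bs)]=\mE\nabla f(\by+\mu\bb)$. Convexity then gives
\[
\mE\inner{\bg}{\by-\bv}\ge\mE f(\by+\mu\bb)-\mE f(\bv+\mu\bb)\ge f(\by)-f(\bv)-G\mu,
\]
where the last step uses Jensen's inequality and $\|\bb\|_q\le1$. Combine this with $f(\bx^\pm)\le f(\by)+G\mu$.
\end{proof}

\section{Parameter-free Bandit Mirror Descent}\label{sec:pbmd}

\subsection{Algorithm and parameters}
Let $\psi$ be differentiable near $\cX_\alpha$ and $\lambda$-strongly convex on it, meaning that $B_\psi(\bx;\by)\ge\frac\lambda2\|\bx-\by\|_p^2$ for $\bx,\by\in\cX_\alpha$, with $\lambda>0$. Fix $\by^1\in\cX_\alpha$ and finite constants
\begin{align*}
A_\psi&\ge\sup_{\cX_\alpha}\psi-\inf_{\cX_\alpha}\psi+\sup_{\bv\in\cX_\alpha}B_\psi(\bv;\by^1)+\max\{1,\lambda\}R^2,\\
G_\psi&\ge\sup_{\by\in\cX_\alpha}\|\nabla\psi(\by)\|_{p^*}.
\end{align*}
These are $A_\psi^\alpha$ and $G_\psi^\alpha$ in \citet{he2025}. With the abbreviations $\kappa\triangleq\sqrt6(1+\sqrt2)$ and $S\triangleq G\sqrt{\xi T}$, their parameters are
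\begin{equation}\label{eq:params}
\eta_{(k)}=\frac{2^{k-1}\sqrt{\lambda A_\psi}}{\kappa S},\qquad
\gamma=\frac{1}{\sqrt8\,\kappa RS},\qquad
N=\left\lceil\frac12\log_2\left(1+\frac{2RG_\psi T}{A_\psi}\right)\right\rceil+1.
\end{equation}
Algorithm~\ref{alg:pbmd} restates their method. They subtract $\inner{\bg^t}{\by^t}$ from every $\ell_k^t$, which leaves the normalized weights unchanged.

\begin{algorithm}[h]
\caption{\texttt{PBMD} \citep{he2025}}\label{alg:pbmd}
\begin{algorithmic}[1]
\State Set $\by_{(k)}^1=\by^1$ and $\omega_k^1=\frac{N+1}{N}\frac{1}{k(k+1)}$ for $k=1,\dots,N$.
\For{$t=1,\dots,T$}
\State Form $\by^t=\sum_k\omega_k^t\by_{(k)}^t$, and draw a fresh uniform $\bs^t\in\partial\mB_1^d$.
\State Query $f_t$ at $\bx^{t,\pm}=\by^t\pm\mu\bs^t$, and compute $\bg^t$ by \eqref{eq:estimator}.
\State With $\ell_k^t=\inner{\bg^t}{\by_{(k)}^t}$, define $\bom^{t+1}\in\Delta_N$ by $\omega_k^{t+1}\propto\omega_k^t\exp(-\gamma\ell_k^t)$.
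\State For each $k$, set $\by_{(k)}^{t+1}=\argmin_{\by\in\cX_\alpha}\big\{\inner{\bg^t}{\by}+B_\psi(\by;\by_{(k)}^t)/\eta_{(k)}\big\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}
The next lemma is deterministic. It treats the two updates of Algorithm~\ref{alg:pbmd} as one.

\begin{lemma}\label{lem:path}
Under Assumption~\ref{ass:region}, fix $k\in\{1,\dots,N\}$ and write $\eta=\eta_{(k)}$. If $\bv^1,\dots,\bv^T\in\cX_\alpha$ have $\ell_p$ path variation at most $P$, then
\[
\sum_{t=1}^T\inner{\bg^t}{\by^t-\bv^t}\le\frac{A_\psi+G_\psi P}{\eta}+\frac{\log(k(k+1))}{\gamma}+\left(\frac{\eta}{2\lambda}+\frac{\gamma R^2}{2}\right)\sum_{t=1}^T\|\bg^t\|_{p^*}^2.
\]
\end{lemma}
\begin{proof}
On $\Delta_N\times\cX_\alpha$, take the regularizer $\Psi(\bom,\by)\triangleq H(\bom)/\gamma+\psi(\by)/\eta$, and put
\[
\bz^t\triangleq(\bom^t,\by_{(k)}^t),\qquad\bw^t\triangleq(\be_k,\bv^t),\qquad\ba^t\triangleq(\bl^t,\bg^t).
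\]
Since $\inner{\bl^t}{\bom^t-\be_k}=\inner{\bg^t}{\by^t-\by_{(k)}^t}$, we have $\inner{\ba^t}{\bz^t-\bw^t}=\inner{\bg^t}{\by^t-\bv^t}$.

The two updates say exactly that $\bz^{t+1}$ minimizes $\inner{\ba^t}{\bz}+B_\Psi(\bz;\bz^t)$ over the product set. The weights are positive, so first-order optimality applies and gives
\begin{align*}
\inner{\ba^t}{\bz^{t+1}-\bw^t}&\le\inner{\nabla\Psi(\bz^{t+1})-\nabla\Psi(\bz^t)}{\bw^t-\bz^{t+1}}\\
&=B_\Psi(\bw^t;\bz^t)-B_\Psi(\bw^t;\bz^{t+1})-B_\Psi(\bz^{t+1};\bz^t).
\end{align*}
Young's inequality in each block, together with Pinsker's inequality and the strong convexity of $\psi$, gives
\[
\inner{\ba^t}{\bz^t-\bz^{t+1}}\le B_\Psi(\bz^{t+1};\bz^t)+\frac\gamma2\|\bl^t\|_\infty^2+\frac{\eta}{2\lambda}\|\bg^t\|_{p^*}^2.
\]
Add these inequalities and use $\|\bl^t\|_\infty\le R\|\bg^t\|_{p^*}$. The result is
\begin{equation}\label{eq:step}
\inner{\bg^t}{\by^t-\bv^t}\le\Phi_t(\bv^t)-\Phi_{t+1}(\bv^t)+\left(\frac{\eta}{2\lambda}+\frac{\gamma R^2}{2}\right)\|\bg^t\|_{p^*}^2,
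\end{equation}
where
\[
\Phi_t(\bv)\triangleq B_\Psi\big((\be_k,\bv);\bz^t\big)-\frac{\psi(\bv)}{\eta}
=\frac1\gamma\log\frac{1}{\omega_k^t}+\frac{B_\psi(\bv;\by_{(k)}^t)-\psi(\bv)}{\eta}.
\]
The function $\Phi_t$ is affine, with gradient $-\nabla\psi(\by_{(k)}^t)/\eta$ of $\ell_{p^*}$-norm at most $G_\psi/\eta$. Also $\Phi_t\ge-\psi/\eta$. Hence
\begin{align*}
\sum_{t=1}^T\big(\Phi_t(\bv^t)-\Phi_{t+1}(\bv^t)\big)
&=\Phi_1(\bv^1)-\Phi_{T+1}(\bv^T)+\sum_{t=2}^T\big(\Phi_t(\bv^t)-\Phi_t(\bv^{t-1})\big)\\
&\le\frac{\log(k(k+1))}{\gamma}+\frac{B_\psi(\bv^1;\by^1)-\psi(\bv^1)+\psi(\bv^T)+G_\psi P}{\eta}.
\end{align*}
The last numerator is at most $A_\psi+G_\psi P$, so summing \eqref{eq:step} proves the lemma.
\end{proof}

It remains to choose $k$. Part (ii) below is Theorem~3.1 of \citet{he2025}, with an explicit constant. Their value of $c_\mu$ is $1+R\upsilon/r$ plus a positive term, so it is covered.

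\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:region} and~\ref{ass:lip}, run \texttt{PBMD} with the parameters \eqref{eq:params}, and let $\bu^1,\dots,\bu^T\in\cX$ be arbitrary.
\begin{enumerate}
\item[(i)] If \eqref{eq:feasible} holds, then
\[
\Reg\le30\,G\sqrt{(A_\psi+G_\psi\cP_{T,p})\,\xi T/\lambda}+GT\Big(2\mu+\alpha\max_{\bu\in\cX}\|\bu-\bc\|_q\Big).
\]
\item[(ii)] Let $\cU=\cX\supseteq r\mB_p^d$ with $r>0$, and let $\bc=0$. For any $c_\mu\ge1+R\upsilon/r$, take
\[
\mu=\min\left\{\frac{R\sqrt\xi}{c_\mu\sqrt{\lambda T}},\ \frac r2\right\},\qquad\alpha=\frac\mu r.
\]
Then all queries lie in $\cX$, and
\[
\Reg\le32\,G\sqrt{(A_\psi+G_\psi\cP_{T,p})\,\xi T/\lambda}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $\bv^t\triangleq(1-\alpha)\bu^t+\alpha\bc\in\cX_\alpha$. This sequence has path variation at most $\cP_{T,p}$, and $f_t(\bv^t)-f_t(\bu^t)\le G\alpha\|\bu^t-\bc\|_q$. Applying Lemma~\ref{lem:round} in each round, conditionally on the past, gives $\sum_t\mE\|\bg^t\|_{p^*}^2\le4S^2$ and
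\[
\Reg\le\mE\sum_{t=1}^T\inner{\bg^t}{\by^t-\bv^t}+GT\Big(2\mu+\alpha\max_{\bu\in\cX}\|\bu-\bc\|_q\Big).
\]
Let $\tau\triangleq\sqrt{1+G_\psi\cP_{T,p}/A_\psi}$ and $V\triangleq S\sqrt{A_\psi/\lambda}$. We must bound the expectation by $30\tau V$. Choose the integer $k\ge1$ with $2^{k-1}\le\tau<2^k$. Then $k\le N$, because $\cP_{T,p}\le2RT$. We also have $\log(k(k+1))\le2^{k-1}\le\tau$, and $RS\le V$ because $A_\psi\ge\lambda R^2$. Lemma~\ref{lem:path} and \eqref{eq:params} now give
\begin{align*}
\mE\sum_{t=1}^T\inner{\bg^t}{\by^t-\bv^t}
&\le\frac{\kappa\tau^2V}{2^{k-1}}+\sqrt8\,\kappa RS\log(k(k+1))+\frac{2^kV}{\kappa}+\frac{RS}{\sqrt2\,\kappa}\\
&\le\left(2\kappa+\sqrt8\,\kappa+\frac2\kappa+\frac{1}{\sqrt2\,\kappa}\right)\tau V\le30\,\tau V,
\end{align*}
since $5<\kappa<6$.

(ii) We have $\mu\mB_1^d\subseteq\alpha r\mB_p^d\subseteq\alpha\cX$, so \eqref{eq:feasible} follows from the convexity of $\cX$. The last term in (i) is at most
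\[
GT\mu\,(2+R\upsilon/r)\le2GT\mu c_\mu\le2RS/\sqrt\lambda\le2\tau V,
\]
because $A_\psi\ge R^2$ and $\tau\ge1$.
\end{proof}

\subsection{Examples: the Euclidean ball and the cross-polytope}

\begin{corollary}\label{cor:examples}
In Theorem~\ref{thm:main}(ii), take $p=q$, $\psi(\bx)=\|\bx\|_p^2/2$, $\by^1=0$, $R=G_\psi=1$ and $A_\psi=2$.
\begin{enumerate}
\item[(a)] If $\cX=\mB_2^d$ and $p=2$, then $\Reg\le32\,G\sqrt{dT(2+\cP_{T,2})}$.
\item[(b)] If $\cX=\mB_1^d$ and $p=1+1/\log d$, then $\Reg\le32\,G\sqrt{d\log(d)\,T(2+\cP_{T,p})}$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $r\mB_p^d\subseteq\cX\subseteq\mB_p^d$, with $r=1$ in (a) and $r=d^{1/p-1}$ in (b). For $p\in(1,2]$, the function $\psi$ is $(p-1)$-strongly convex in the $\ell_p$-norm \citep{ball1994}. On $\cX$ it satisfies $0\le\psi(\bx)=B_\psi(\bx;0)\le1/2$ and $\|\nabla\psi(\bx)\|_{p^*}=\|\bx\|_p\le1$, so the stated constants are admissible. Substitute $\lambda=p-1$ and $\xi=d$.
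\end{proof}

\section{The Simplex}
The simplex contains no $d$-dimensional ball, so \citet{he2025} allow queries in a larger set $\cU$ on which the losses remain convex and Lipschitz. Their Theorem~4.1 is the case $c_\Delta=3+2d/(d+1)$ of the following consequence of Theorem~\ref{thm:main}(i).

\begin{corollary}\label{cor:simplex}
Let $\cX=\Delta_d$, $p=q=1$, $\psi=H$, $\by^1=\bc=(1/d,\dots,1/d)$ and $R=\lambda=1$. For $c_\Delta\in[4,5]$, set
\[
A_\psi=2\log d+1,\qquad\alpha=\mu=\min\left\{\frac{\sqrt{A_\psi d}}{c_\Delta\sqrt T},\ \frac12\right\},\qquad G_\psi=1+\log\frac d\alpha.
\]
If Assumption~\ref{ass:lip} and \eqref{eq:feasible} hold, then \texttt{PBMD} with the parameters \eqref{eq:params} satisfies
\[
\Reg\le31\,G\sqrt{dT\Big(2\log d+1+\big(1+\log(2d\sqrt T)\big)\cP_{T,1}\Big)}.
\]
For $T\ge3$, this is $\cO\big(G\sqrt{d\log(d)\,T\log(T)(1+\cP_{T,1})}\big)$.
\end{corollary}
\begin{proof}
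Pinsker's inequality justifies $\lambda=1$. On $\Delta_d$ we have $-\log d\le H\le0$ and $B_H(\bv;\bc)=H(\bv)+\log d\le\log d$, so $A_\psi$ is admissible. Points of $\cX_\alpha$ have coordinates in $[\alpha/d,1]$, so $G_\psi$ is admissible too. Apply Theorem~\ref{thm:main}(i) with $\xi=d$. Since $\|\bu-\bc\|_1\le2$, its last term is at most $4GT\mu\le G\sqrt{A_\psi dT}$. Finally, $A_\psi d\ge9$ gives $1/\alpha\le2\sqrt T$.
\end{proof}

\section{Conclusion}
We proved the dynamic regret bound for \texttt{PBMD} from one integration by parts formula and one mirror descent inequality. The formula gives both the mean and the second moment of the estimator, and the inequality handles the weights and the base learner together. Lemma~\ref{lem:sphere} does not use convexity, so it is also available to other analyses that need the second moment of the $\ell_1$-randomized estimator.

\end{document}
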